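# A Fixed-Time Proof of Logarithmic Efficiency for the Intersection Rule, with a Correction for the Gap Rule

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the importance sampling estimators of Song and Fellouris (2016) for the misclassification probabilities of two sequential multiple testing procedures with independent, symmetric streams. For the intersection rule, we prove their logarithmic efficiency theorem in a few lines, with a weak law of large numbers in place of complete convergence. The lower bound comes from one change of measure at a deterministic time, so no overshoot has to be controlled. The same argument covers the gap rule when the two least informative streams are one signal and one noise stream. For Gaussian random walks we show that this extra condition is also necessary. Thus the published theorem for the gap rule, which omits it, is false as stated.

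## 1 INTRODUCTION

Importance sampling has been a standard way to compute small error probabilities of sequential tests since Siegmund (1976). Song and Fellouris (2016) applied it to the intersection rule of De and Baron (2012) and the gap rule of Song and Fellouris (2017). Their Theorems 1 and 2 assert logarithmic efficiency for these two rules, assuming that the streams are independent and that the normalized log-likelihood ratios converge completely to symmetric limits.

The difficult step is to bound the misclassification probability at threshold $b$ from below by $e^{-b-o(b)}$. Their proof changes measure at the stopping time, and must then show that a log-likelihood ratio overshoots $b$ by only $o(b)$. This takes a decomposition according to the stream that delayed stopping, a lemma on two processes observed at a random time, and a maximal form of the strong law. Song and Fellouris (2025) treat much more general exit problems, but only for light-tailed random walks, and their lower bound uses pathwise large deviations.

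In this work we change measure at a *deterministic* time, by which the procedure has stopped with high probability. The overshoot then plays no role, and convergence in probability is enough. This proves their Theorem 1 in full, under weaker assumptions. Their Theorem 2 cannot be proved in full, because it is false for some Gaussian models. We prove it under an extra condition, which is exactly what the published argument needs, and show that the condition is necessary in the Gaussian case.

The estimators and their upper bounds (Lemmas 1 and 3, reproved here) are due to Song and Fellouris (2016). Our lower bound is the classical argument for the converse part of Stein's lemma (Dembo and Zeitouni 1998, Section 3.4), which Forré (2026) also uses for test supermartingales. Related bounds that change measure at the stopping time appear in Li and Tan (2020) and Tartakovsky (2024, Theorem 3.1). What we add is the observation that the fixed-sample argument suffices for this problem.

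Our negative result reflects the principle that a proposal must cover the most likely routes to the rare event (Glasserman and Wang 1997). Song and Fellouris (2025) give a general necessary condition of this kind, and revisit their conference paper in their Remark 4.7 and Example 5. We have not compared our statements with those two passages, and claim no priority for the negative result.

Section 2 sets up the problem, and Section 3 contains the whole proof for the intersection rule. Section 4 treats the gap rule, Section 5 gives the Gaussian converse, and Section 6 concludes. The Appendix is needed only for the converse.

## 2 PROBLEM FORMULATION

We observe $K$ independent streams $X^k=\{X^k_n:n\in\mathbb N\}$, $k\in[K]:=\{1,\dots,K\}$, which generate the filtration $\{\mathcal F_n\}$. Stream $k$ has law $\mathsf P_0^k$ (noise) or $\mathsf P_1^k$ (signal). These laws are equivalent on the first $n$ observations for every $n$, and $\lambda^k(n)$ is the corresponding log-likelihood ratio of $\mathsf P_1^k$ against $\mathsf P_0^k$. Write $\mathsf P_C$ for the joint law when $C\subset[K]$ is the set of signals, and let $A$ be the true set. By independence,

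$$\lambda^{C,A}(n):=\log\frac{d\mathsf P_C}{d\mathsf P_A}(\mathcal F_n)=\sum_{j\in C\setminus A}\lambda^j(n)-\sum_{k\in A\setminus C}\lambda^k(n).\tag{1}$$

We assume throughout that there are positive numbers $\mathcal I^1,\dots,\mathcal I^K$ such that, for every $k$,

$$\frac{\lambda^k(n)}{n}\to\mathcal I^k\ \text{ in }\mathsf P_1^k\text{-probability},\qquad \frac{\lambda^k(n)}{n}\to-\mathcal I^k\ \text{ in }\mathsf P_0^k\text{-probability}.\tag{2}$$

Conditions (6)–(7) of Song and Fellouris (2016) require the probabilities of $\epsilon$-deviations from these limits to be summable in $n$, so they imply (2).

Each of the two procedures stops at

$$T_b:=\inf\{n\ge1:G(n)\ge b\}\tag{3}$$

for an adapted statistic $G$, and reports an $\mathcal F_{T_b}$-measurable set $D_b$ of signals. Events involving $D_b$ are understood to include $\{T_b<\infty\}$. The quantity to be estimated is $\alpha(b):=\mathsf P_A(D_b\ne A)$.

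Given a family $\mathcal N$ of $N$ subsets of $[K]$, define the proposal, its likelihood ratio and the estimator by

$$\mathsf Q:=\frac1N\sum_{C\in\mathcal N}\mathsf P_C,\qquad \Lambda_b:=\frac1N\sum_{C\in\mathcal N}e^{\lambda^{C,A}(T_b)},\qquad Z_b:=\Lambda_b^{-1}\,\mathbb I\{D_b\ne A\}.\tag{4}$$

Changing measure on each event $\{T_b=n\}$ and summing over $n$ gives Wald's identity $\mathsf E_{\mathsf Q}[Z_b]=\alpha(b)$. The proposal is *logarithmically efficient* if

$$\lim_{b\to\infty}\frac{|\log\mathsf E_{\mathsf Q}[Z_b^2]|}{|\log\alpha^2(b)|}=1.\tag{5}$$

## 3 INTERSECTION RULE

The intersection rule and its proposal are given by

$$G(n):=\min_{k\in[K]}|\lambda^k(n)|,\qquad D_b:=\{k:\lambda^k(T_b)\ge b\},\qquad \mathcal N:=\{A\triangle\{k\}:k\in[K]\},$$

so that $N=K$. By (2), for every $C\subset[K]$,

$$G(n)/n\to\mathcal I_*:=\min_{k}\mathcal I^k\quad\text{in }\mathsf P_C\text{-probability}.\tag{6}$$

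**Lemma 1** The time $T_b$ is almost surely finite under every $\mathsf P_C$. For every $A$ we have $Z_b\le Ne^{-b}$, and hence $\mathsf P_A(D_b\ne A)\le Ne^{-b}$.

*Proof.* By (6), $\mathsf P_C(T_b>n)\le\mathsf P_C(G(n)<b)\to0$ as $n\to\infty$. If stream $k$ is misclassified, then $\lambda^{A\triangle\{k\},A}(T_b)\ge b$ by (1), so $\Lambda_b\ge e^b/N$. □

**Remark 1** It follows that $\alpha^2(b)\le\mathsf E_{\mathsf Q}[Z_b^2]\le N^2e^{-2b}$. Both logarithms in (5) therefore equal $-2b+o(b)$ as soon as

$$\liminf_{b\to\infty}\frac1b\log\alpha(b)\ge-1.\tag{7}$$

The next lemma holds for any procedure of the form (3).

**Lemma 2** Let $\mathsf R$ be a probability measure equivalent to $\mathsf P_A$ on each $\mathcal F_n$, and set $\ell(n):=\log\frac{d\mathsf R}{d\mathsf P_A}(\mathcal F_n)$. Suppose that $G(n)/n\to g$ and $\ell(n)/n\to J$ in $\mathsf R$-probability, for constants $g,J>0$, and that $\mathsf R(D_b=A)\to0$ as $b\to\infty$. Then

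$$\liminf_{b\to\infty}\frac1b\log\alpha(b)\ge-\frac Jg.$$

*Proof.* Fix $\epsilon\in(0,g)$, put $n:=\lceil b/(g-\epsilon)\rceil$, and let

$$\Gamma:=\{G(n)\ge(g-\epsilon)n,\ \ \ell(n)\le(J+\epsilon)n,\ \ D_b\ne A\}.$$

The first requirement forces $T_b\le n$, so $\Gamma\in\mathcal F_n$. Hence

$$\alpha(b)\ge\mathsf P_A(\Gamma)=\mathsf E_{\mathsf R}\big[e^{-\ell(n)};\Gamma\big]\ge e^{-(J+\epsilon)n}\,\mathsf R(\Gamma).$$

By hypothesis $\mathsf R(\Gamma)\to1$ as $b\to\infty$, so the lower limit is at least $-(J+\epsilon)/(g-\epsilon)$. Let $\epsilon\downarrow0$. □

**Theorem 1** Under (2), the proposal for the intersection rule is logarithmically efficient for every $A\subset[K]$.

*Proof.* Choose $k$ with $\mathcal I^k=\mathcal I_*$, and let $C:=A\triangle\{k\}$. By (1), (2) and (6), both $\lambda^{C,A}(n)/n$ and $G(n)/n$ tend to $\mathcal I_*$ in $\mathsf P_C$-probability. Lemma 1, with $C$ as the true set, gives $\mathsf P_C(D_b=A)\le Ne^{-b}$. Lemma 2 with $\mathsf R=\mathsf P_C$ now yields (7). □

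## 4 GAP RULE

Let $|A|=m$, where $1\le m\le K-1$, and let $\lambda^{(1)}(n)\ge\dots\ge\lambda^{(K)}(n)$ be the ordered statistics. The gap rule uses

$$G(n):=\lambda^{(m)}(n)-\lambda^{(m+1)}(n),$$

and $D_b$ consists of the $m$ streams with the largest statistics at time $T_b$. The family $\mathcal N$ consists of the $N=m(K-m)$ *swaps* $(A\setminus\{k\})\cup\{j\}$, where $k\in A$ and $j\notin A$.

Order statistics are continuous functions of the vector being ordered. Thus (2) gives, in $\mathsf P_C$-probability,

$$\frac{G(n)}n\to g_C:=\min_{i\in C}\mathcal I^i+\min_{i\notin C}\mathcal I^i,\qquad \frac{\lambda^{C,A}(n)}n\to J_C:=\mathcal I^j+\mathcal I^k.\tag{8}$$

The first limit holds whenever $|C|=m$, and the second when $C$ is the swap of $k$ and $j$.

**Lemma 3** The time $T_b$ is almost surely finite under every $\mathsf P_C$ with $|C|=m$. For every $A$ of size $m$ we have $Z_b\le Ne^{-b}$, and hence $\mathsf P_A(D_b\ne A)\le Ne^{-b}$.

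*Proof.* Finiteness follows from (8) as in Lemma 1. If $D_b\ne A$, choose $j\in D_b\setminus A$ and $k\in A\setminus D_b$. Then $\lambda^j(T_b)-\lambda^k(T_b)\ge b$, so $\Lambda_b\ge e^b/N$. □

The extra condition says that, with ties broken as we please, exactly one of the two least informative streams is a signal:

$$\text{there are }k\in A,\ j\notin A\ \text{ such that }\ \max\{\mathcal I^k,\mathcal I^j\}\le\mathcal I^i\ \text{ for all }i\notin\{k,j\}.\tag{9}$$

It holds for every $A$ when the $\mathcal I^i$ are equal, as in the simulation study of Song and Fellouris (2016).

**Theorem 2** Under (2) and (9), the proposal for the gap rule is logarithmically efficient.

*Proof.* Let $C$ be the swap of the two streams in (9). Then $g_C=J_C$, and Lemma 3 gives $\mathsf P_C(D_b=A)\le Ne^{-b}$. Lemma 2 with $\mathsf R=\mathsf P_C$ yields (7), and we conclude as in Remark 1. □

**Remark 2** Suppose that (9) fails. Let $k_0$ and $j_0$ minimize $\mathcal I^i$ inside and outside $A$, respectively. If $\mathcal I^{k_0}\ge\mathcal I^{j_0}$, some third stream $i$ has $\mathcal I^i<\mathcal I^{k_0}$. Then $i$ and $j_0$ are two noise streams, each strictly less informative than every signal. If $\mathcal I^{k_0}<\mathcal I^{j_0}$, the same holds with signals and noise interchanged. A swap moves at most one of these two streams, so every swap $C=(A\setminus\{k\})\cup\{j\}$ satisfies

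$$\min_{i\notin C}\mathcal I^i<\mathcal I^k\qquad\text{or}\qquad\min_{i\in C}\mathcal I^i<\mathcal I^j.\tag{10}$$

In particular, $g_C<J_C$. The last step in the proof of Theorem 2 of Song and Fellouris (2016) asserts, in our notation, that $g_C\ge J_C$ for the swap of $k_0$ and $j_0$. That step is therefore valid exactly when (9) holds.

## 5 THE GAUSSIAN CASE

Let the observations in stream $k$ be i.i.d. normal with variance $\sigma_k^2$, and with mean $\theta_0^k$ under noise and $\theta_1^k\ne\theta_0^k$ under signal. Then $\lambda^k$ is a Gaussian random walk whose increments have mean $\pm\mathcal I^k$ and variance $2\mathcal I^k$, where $\mathcal I^k=(\theta_1^k-\theta_0^k)^2/(2\sigma_k^2)$. All assumptions of Song and Fellouris (2016) hold.

For a concrete failure of (9), take $K=3$, $A=\{1\}$ and $(\mathcal I^1,\mathcal I^2,\mathcal I^3)=(7,1,1)$. Under $\mathsf P_A$, the increments of $S:=2\lambda^2-\lambda^1-\lambda^3$ have mean $-8$ and variance $24$, so $e^{2S(n)/3}$ is a martingale with mean one. Selecting stream 2 requires $S(T_b)\ge2b$, which has probability at most $e^{-4b/3}$ by Doob's maximal inequality. Stream 3 is symmetric. Hence $\alpha(b)\le2e^{-4b/3}$, and (7) fails. The next theorem shows that efficiency itself is lost.

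**Theorem 3** In the Gaussian model, if (9) fails, then the proposal for the gap rule satisfies

$$\limsup_{b\to\infty}\frac{|\log\mathsf E_{\mathsf Q}[Z_b^2]|}{|\log\alpha^2(b)|}<1.$$

*Proof.* Let $\rho:=\min_{C\in\mathcal N}J_C/g_C$, attained at $C=(A\setminus\{k\})\cup\{j\}$. We first find $r\in(0,\rho)$ such that

$$\alpha(b)\ge e^{-rb}\quad\text{for all large }b.\tag{11}$$

Suppose that the first alternative in (10) holds, so that $u:=\min_{i\notin C}\mathcal I^i<\mathcal I^k$. The second is handled in the same way, by modifying stream $j$ with signs reversed.

Obtain $\mathsf R$ from $\mathsf P_C$ by shifting the mean of stream $k$ so that $\lambda^k$ has drift $-u$ instead of $-\mathcal I^k$. The largest drift outside $C$ is still $-u$, so $G(n)/n\to g_C$ under $\mathsf R$. By the law of large numbers, the log-likelihood ratio $\ell$ of $\mathsf R$ against $\mathsf P_A$ satisfies, under $\mathsf R$,

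$$\frac{\ell(n)}n\to J:=\mathcal I^j+\frac{(\mathcal I^k+u)^2}{4\mathcal I^k}<J_C.$$

Since $\lambda^k-\lambda^j$ has negative drift under $\mathsf R$,

$$\mathsf R(D_b=A)\le\mathsf R\Big(\sup_n\,[\lambda^k(n)-\lambda^j(n)]\ge b\Big)\to0.$$

Lemma 2 now gives (11) for any $r\in(J/g_C,\rho)$.

Next fix $x\in(r,\rho)$. By Lemma 4 in the Appendix, there is $\delta>0$ such that $\mathsf Q(\Lambda_b<e^{xb})\le e^{-\delta b}$ for large $b$. The Cauchy–Schwarz inequality gives

$$\alpha(b)\le e^{-xb}+\mathsf E_{\mathsf Q}\big[Z_b;\Lambda_b<e^{xb}\big]\le e^{-xb}+\big(e^{-\delta b}\,\mathsf E_{\mathsf Q}[Z_b^2]\big)^{1/2}.$$

For large $b$, (11) gives $e^{-xb}\le\alpha(b)/2$ and Lemma 3 gives $Z_b<1$. Therefore

$$\tfrac14e^{\delta b}\alpha^2(b)\le\mathsf E_{\mathsf Q}[Z_b^2]<1.$$

Since $|\log\alpha^2(b)|\le2rb$, the upper limit in the statement is at most $1-\delta/(2r)$. □

## 6 DISCUSSION

Theorems 1 and 2 both rest on finding a mixture component under which the stopping statistic and the log-likelihood ratio against $\mathsf P_A$ grow at the same rate. Symmetry serves only to produce such a component. For the intersection rule, the proof also works when the two limits in (2) differ in magnitude, provided that in some stream the rate under the false hypothesis is no larger than the rate under the true hypothesis in every other stream.

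For the gap rule, we have proved that (9) is necessary only for Gaussian random walks. Its necessity for other models is not settled here.

## A APPENDIX

The following concentration estimate is used only in Theorem 3.

**Lemma 4** Consider the gap rule in the Gaussian model, and let $x<\min_{C\in\mathcal N}J_C/g_C$. There is $\delta>0$ such that $\mathsf Q(\Lambda_b<e^{xb})\le e^{-\delta b}$ for all large $b$.

*Proof.* It is enough to prove this with $\mathsf P_C$ in place of $\mathsf Q$, for each $C\in\mathcal N$. Let $\mu_i$ be the drift of $\lambda^i$ under $\mathsf P_C$. For $0<2\epsilon<\min\{1,J_C\}$, define

$$W_b:=\big\{|\lambda^i(n)-n\mu_i|\le\epsilon(n+b)\ \text{ for all }i\in[K],\ n\ge1\big\}.$$

The Gaussian tail bound and the inequality $(n+b)^2/n\ge n+b$ give

$$\mathsf P_C(W_b^c)\le2\sum_{i=1}^K\sum_{n\ge1}\exp\Big\{-\frac{\epsilon^2(n+b)}{4\mathcal I^i}\Big\},$$

which decays exponentially in $b$.

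An order statistic changes by no more than the largest change in a coordinate. On $W_b$ we therefore have $b\le G(T_b)\le g_CT_b+2\epsilon(T_b+b)$, and so

$$\lambda^{C,A}(T_b)\ge(J_C-2\epsilon)T_b-2\epsilon b\ge b\left[\frac{(J_C-2\epsilon)(1-2\epsilon)}{g_C+2\epsilon}-2\epsilon\right].$$

The bracket tends to $J_C/g_C>x$ as $\epsilon\downarrow0$, so we may fix $\epsilon$ for which it exceeds $x$. Since $\log\Lambda_b\ge\lambda^{C,A}(T_b)-\log N$, we obtain $\Lambda_b\ge e^{xb}$ on $W_b$ for all large $b$. □
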